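# A Sharp Threshold for Diversity-Aware K-Nearest Neighbor Search on Euclidean Two-Distance Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-aware K-nearest neighbor search (DKNNS) selects $K$ objects that are close to a query and far from one another. Its optimal approximation factor in general metrics was recently shown to be $4/3$ unless P = NP. For Euclidean data, that work proves only NP-hardness, using databases with two distinct distances whose ratio $\tau$ tends to 1. We determine the optimal polynomial-time factor on Euclidean two-distance databases for every fixed $\tau$ and every trade-off parameter $\lambda\in(0,1/2]$, assuming P ≠ NP. The factor jumps at $\tau^*=\sqrt{1-\sqrt2/3}\approx0.727$. Below $\tau^*$, there is a polynomial-time approximation scheme. Above $\tau^*$, the optimal factor is $1+(2-\sqrt2)(1-\tau)\lambda/(1-\lambda)$, which ordinary nearest neighbor search approaches as $K$ grows. The same methods give a dichotomy for graphs with least adjacency eigenvalue at least $-\theta$: maximum weight independent set is polynomial-time solvable for $\theta\le3/\sqrt2$ and NP-hard for every $\theta>3/\sqrt2$. For unrestricted Euclidean databases and $\lambda=1/2$, we prove that a $1.17$-approximation is NP-hard.

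## 1 Introduction

Nearest neighbor search often returns several nearly identical objects. A standard remedy is to reward the minimum pairwise distance of the answer, known as max-min dispersion (Ravi et al., 1994). This measure has been combined with hashing and other search structures (Abbar et al., 2013; Chen et al., 2026).

Anonymous (2027) combines relevance and dispersion in one objective and calls the resulting problem DKNNS. That paper gives a $(4/3+\epsilon)$-approximation and proves that $4/3$ is optimal in general metrics unless P = NP. Its experiments use Euclidean and angular distances, so it is natural to ask how far the factor can be improved for vector data.

Both reductions in that paper produce databases with only two distances. The metric reduction uses the ratio $1/2$. The Euclidean reduction uses the ratio $1-O(n^{-2})$ and therefore leaves open the possibility of an approximation scheme. Separating the two distances increases the cost of a wrong choice, but it also restricts which graphs Euclidean space can represent. We find the exact point at which this restriction makes the problem easy.

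**Our Contributions** We prove three results.

1. For Euclidean two-distance databases with a fixed distance ratio $\tau$, we give a lower bound and a matching algorithm (Theorems 2.2 and 3.2). Assume P ≠ NP and let $\lambda=1/2$. As $\tau$ decreases from 1 to $\tau^*\approx0.727$, the optimal factor rises to about $1.1599$. It then drops to 1.
2. For arbitrary Euclidean databases and $\lambda=1/2$, the factor $4/3$ cannot be improved to $1.17$ unless P = NP (Theorem 2.3). We do not determine the optimal factor in this unrestricted setting.
3. Maximum weight independent set (MWIS) is polynomial-time solvable on graphs with least eigenvalue at least $-3/\sqrt2\approx-2.1213$. It is NP-hard if this constant is replaced by any smaller one (Theorem 4.6).

The lower bounds use subdivided graphs of maximum degree three. Most of the work lies in showing that no other graphs give hardness beyond the threshold. The classical theory relates least eigenvalue $-2$ to line graphs, and hence to matching (Cameron et al., 1976). Its recent extension reaches about $-2.0198$ (Acharya & Jiang, 2024). We reach $-3/\sqrt2$ without a classification, by using the structure of graphs with no long induced claws. Appendix A identifies the techniques that we borrow.

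## 2 Problem Formulation

Let $D$ be a set of $n$ points in a Euclidean space whose dimension is part of the input, and let $q$ be a query. All coordinates are rational. Fix a rational $\lambda\in(0,1/2]$. For $S\subseteq D$ with $|S|=K\ge2$, put

$$f_\lambda(q,S)=(1-\lambda)\operatorname{dist}(q,S)-\lambda\operatorname{div}(S)+\Delta .$$

Here $\operatorname{dist}(q,S)$ is the average distance from $q$ to $S$, $\operatorname{div}(S)$ is the minimum distance within $S$, and $\Delta$ is the diameter of $D$. DKNNS asks for a $K$-subset $S^*$ minimizing $f_\lambda$. Note that $f_\lambda\ge\Delta/2$.

**Definition 1.** For $\tau\in(0,1)$, $D$ is a *$\tau$-database* if its distinct points determine exactly two distances, $\tau\Delta$ and $\Delta$. Its *conflict graph* $G_D$ joins the pairs at distance $\tau\Delta$.

Set $\theta^*=3/\sqrt2$ and $\tau^*=\sqrt{1-1/\theta^*}$. Rational coordinates force $\tau^2$ to be rational, which we assume throughout. In particular, $\tau\ne\tau^*$. Define

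$$c(\tau,\lambda)=\begin{cases}1,&\tau<\tau^*,\\[2pt] 1+(2-\sqrt2)\dfrac{\lambda(1-\tau)}{1-\lambda},&\tau>\tau^*.\end{cases}$$

An independent set of $G_D$ is a regular simplex with side $\Delta$. All large simplices of this kind have almost the same relevance, whatever the query.

**Lemma 2.1.** *If $S,S'\subseteq D$ have size $K$ and diversity $\Delta$, then*

$$\frac{\Delta}{\sqrt2}-\frac{3\Delta}{\sqrt K}\le\operatorname{dist}(q,S)\le\operatorname{dist}(q,S')+\frac{3\Delta}{\sqrt K}.$$

Our lower bounds are as follows.

**Theorem 2.2.** *Fix $\tau\in(\tau^*,1)$, $\lambda\in(0,1/2]$, and $\zeta>0$. Unless P = NP, DKNNS on $\tau$-databases has no polynomial-time $(c(\tau,\lambda)-\zeta)$-approximation. This holds for unit vectors in dimension $O(n)$ with $q=0$.*

**Theorem 2.3.** *Unless P = NP, Euclidean DKNNS with $\lambda=1/2$ has no polynomial-time $1.17$-approximation.*

The proofs are in Appendices B.1–B.3.

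## 3 A Matching Algorithm for DKNNS

For a vertex set $U$, let $N(U)$ be the set of its neighbors outside $U$, and let $N[U]=U\cup N(U)$. The *long claw* $Y_t$ consists of three paths of length $t$ with a common end, called the center. The *depth* of a vertex is its distance from the center. A graph is *$t$-admissible* if it contains neither $Y_t$ nor the five-leaf star as an induced subgraph.

**Search with a Simplex Test** Only two kinds of answer matter on a $\tau$-database. Among answers that contain a conflict, none is better than the $K$ nearest neighbors. Among answers without conflicts, Lemma 2.1 shows that any one is nearly optimal when $K$ is large. The difficulty is to find an independent set of size $K$. Below the threshold, guessing a constant number of its members leaves an admissible graph.

**Lemma 3.1.** *For each $\tau<\tau^*$, there are integers $t,M$ such that $G_D-N[T]$ is $t$-admissible for every $\tau$-database $D$ and every independent set $T$ of size $M$.*

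Section 4 solves MWIS on admissible graphs, which gives the following procedure.

**Algorithm 1** (input: a $\tau$-database $D$, $q$, $K$, $\lambda$, and $\epsilon\in(0,1)$)

1. If $K\le144/\epsilon^2$, return the best $K$-subset by enumeration.
2. Let $S_0$ be the $K$ nearest neighbors of $q$. If $\tau>\tau^*$, return $S_0$.
3. Enumerate the independent sets of size at most $M$. Extend each set $T$ of size exactly $M$ by a maximum independent set of $G_D-N[T]$, using Theorem 4.4.
4. If some resulting set has at least $K$ members, let $S_1$ consist of any $K$ of them, and return the better of $S_0$ and $S_1$. Otherwise, return $S_0$.

**Theoretical Analysis** The guarantee matches Theorem 2.2.

**Theorem 3.2.** *For fixed $\tau$, $\lambda$, and $\epsilon$, Algorithm 1 is a deterministic polynomial-time $(c(\tau,\lambda)+\epsilon)$-approximation for DKNNS on $\tau$-databases, with arbitrary queries.*

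The proofs are in Appendices B.4 and B.5.

## 4 Independent Sets up to the Threshold

**Strip Decompositions** An *extended strip decomposition* of $G$ consists of a simple graph $H$ and a partition of $V(G)$ into possibly empty parts $\eta(x)$, $\eta(xy)$, and $\eta(xyz)$. The parts are indexed by the nodes, edges, and triangles of $H$. Each edge part $\eta(xy)$ has two possibly overlapping subsets $\eta(xy,x)$ and $\eta(xy,y)$, called its *interfaces* at $x$ and $y$.

Any two vertices in different interfaces at the same node must be adjacent. Every other edge between different parts must either join $\eta(x)$ to an interface at $x$, or join $\eta(xyz)$ to $\eta(xy,x)\cap\eta(xy,y)$ for an edge $xy$ of that triangle.

The *junction* $J_x$ is the union of the interfaces at $x$. Put $J=\bigcup_xJ_x$, and call the components of $G-J$ *pieces*. Each piece lies in one part. Checking the three kinds of part gives

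$$\text{the neighborhood of a piece is covered by at most two junctions.}\tag{1}$$

A decomposition restricts to every induced subgraph. The *trivial* decomposition has a single node, whose part contains all vertices.

We use the three-in-a-tree theorem of Chudnovsky & Seymour (2010), in the form stated by Majewski et al. (2022).

**Theorem 4.1 (Chudnovsky and Seymour).** *Let $G$ be connected, with three vertices, called terminals, that lie in no common induced tree. In polynomial time, one can find an extended strip decomposition in which all interfaces are nonempty, $H$ has exactly three nodes of degree one, and the junctions of these nodes are the three singleton sets of terminals.*

**Lemma 4.2.** *In such a decomposition, let $R_1,R_2$ be disjoint connected sets with no edge between them, each containing a terminal. Then no junction meets both sets.*

**Theoretical Analysis** Call a vertex set *$k$-thin* if its independent subsets have size at most $k$. These subsets can be listed in time $n^{O(k)}$. Every closed neighborhood in an admissible graph is 4-thin.

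**Lemma 4.3.** *Given a $t$-admissible graph $G$ and $I\subseteq V(G)$, one can find in polynomial time a $(12t+16)$-thin set $X$ and a decomposition of $G-X$ with 4-thin junctions, such that every piece contains at most $|I|/2$ vertices of $I$.*

We solve the pieces recursively and combine their solutions by weighted matching.

**Theorem 4.4.** *For fixed $t$, MWIS with rational weights is solvable in polynomial time on $t$-admissible graphs.*

**The Critical Eigenvalue** Every $Y_t$ has least eigenvalue greater than $-\theta^*$, so Theorem 4.4 does not directly cover the critical value. However, the irrationality of $\sqrt2$ prevents other vertices from attaching to a long claw except near its ends.

**Lemma 4.5.** *There is an absolute integer $C\ge0$ with the following property. If $G$ has least eigenvalue at least $-\theta^*$, then in every induced $Y_m$, each vertex with a neighbor outside $Y_m$ has depth at least $m-C$.*

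Consequently, shortening paths of degree-two vertices removes all sufficiently long claws. This completes the dichotomy.

**Theorem 4.6.** *On graphs with least adjacency eigenvalue at least $-\theta$, MWIS with rational weights is solvable in polynomial time if $\theta\le3/\sqrt2$. For every fixed $\theta>3/\sqrt2$, it is NP-hard even with unit weights.*

The proofs are in Appendices B.6–B.10.

## 5 Conclusion

Assuming P ≠ NP, we determined the approximability of DKNNS on Euclidean two-distance databases of every fixed ratio. The transition occurs where arbitrarily long claws can coexist with large regular simplices. For unrestricted Euclidean data and $\lambda=1/2$, the optimal factor lies between $1.17$ and $4/3$, and its value remains open. Our algorithms have large constant exponents. Their purpose is to show that the two-distance lower bound and the eigenvalue threshold are exact.

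## A Extended Related Work

### A.1 Two-Distance Sets and Eigenvalues

The study of two-distance sets through graphs and quadratic forms goes back to Einhorn & Schoenberg (1966). The number $3/\sqrt2$ is the known limiting spectral radius of long claws. Woo & Neumaier (2007) describe the graphs whose spectral radius is at most this number. Bounding only the least eigenvalue gives a much larger class, which includes every line graph. The subdivision argument in our reductions is due to Poljak (1974).

### A.2 Graphs without Long Claws

On graphs with no induced $Y_t$, MWIS is polynomial-time solvable if the degree is bounded or a fixed biclique is excluded as a subgraph (Abrishami et al., 2022; 2024). Neither condition holds here, because our graphs can contain large cliques. The general algorithm of Gartland et al. (2024), combined with Equation (4) below, gives quasi-polynomial time for fixed $\theta<\theta^*$.

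Our proof of Theorem 4.4 assembles techniques from this literature. Lemma 4.2 and the reduction to matching follow Chudnovsky et al. (2020). Lemma 4.3 adapts the Gyárfás path arguments of Majewski et al. (2022) and Bourneuf et al. (2025). Recursion with boundary tables appears in Abrishami et al. (2024), and balancing a maximum independent subset of the boundary is used in work on tree-independence number (Chudnovsky et al., 2025). We claim no novelty for these ingredients. Our contributions are the approximability results and the eigenvalue dichotomy, including its critical case.

## B Missing Proofs

### B.1 Proof of Lemma 2.1

Let $\mu$ be the centroid of $S$. The vectors $x-\mu$, for $x\in S$, have squared norm $R^2=\Delta^2(K-1)/(2K)$, and their Gram matrix has largest eigenvalue $\Delta^2/2$. Put $r=(\|q-\mu\|^2+R^2)^{1/2}$. Then

$$\|q-x\|^2-r^2=-2\langle q-\mu,x-\mu\rangle,\qquad \sum_{x\in S}\langle q-\mu,x-\mu\rangle^2\le\frac{\Delta^2r^2}{2}.$$

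The mean of $\|q-x\|^2$ is $r^2$. Using $\big|\|q-x\|-r\big|\le\big|\|q-x\|^2-r^2\big|/r$ and Cauchy–Schwarz, we obtain

$$r-\Delta\sqrt{2/K}\le\operatorname{dist}(q,S)\le r.\tag{2}$$

Since $r\ge R\ge\Delta/\sqrt2-\Delta/\sqrt K$, the first claim follows.

Define $\mu',r'$ likewise for $S'$. The mean squared distance over $S\times S'$ is $\|\mu-\mu'\|^2+2R^2$, and it is at most $\Delta^2$. Hence $|r-r'|\le\|\mu-\mu'\|\le\Delta/\sqrt K$. Applying (2) to both sets proves the second claim. □

### B.2 Proof of Theorem 2.2

Independent Set is NP-hard on graphs of maximum degree three (Garey et al., 1976). Replacing an edge by a path of odd length $\ell$ increases the independence number by exactly $(\ell-1)/2$ (Poljak, 1974). For every fixed odd $\ell$, the problem therefore remains NP-hard on the graphs $G$ obtained by replacing all edges in this way.

*Bounding the eigenvalue.* Fix any $\theta>\theta^*$. At $r=1/\sqrt2$, both $3r$ and $r+1/r$ equal $\theta^*$. We can thus choose a rational $r\in(0,1)$, and then an odd $\ell\ge3$, such that

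$$r+\frac1r<\theta,\qquad \frac{3(r+r^{\ell-1})}{1+r^\ell}<\theta.$$

Give the vertex at position $i\in\{0,\dots,\ell\}$ of each replacement path the value $y_v=r^i+r^{\ell-i}$. All original vertices receive $1+r^\ell$. If $A$ is the adjacency matrix of $G$, the two inequalities give $(Ay)_v<\theta y_v$ at new and original vertices, respectively. Comparing entries shows that

$$\theta\,\mathrm{Id}+A=\sum_{uv\in E(G)}\frac{(y_ve_u+y_ue_v)(y_ve_u+y_ue_v)^\top}{y_uy_v}+\sum_v\Big(\theta-\frac{(Ay)_v}{y_v}\Big)e_ve_v^\top .\tag{3}$$

All coefficients are positive, so $G$ has least eigenvalue at least $-\theta$.

*Constructing the database.* Take $\theta=1/(1-\tau^2)$, which is rational and exceeds $\theta^*$. After dividing (3) by $\theta$, its coefficients come from a fixed finite set of positive rationals. Each is a sum of four rational squares. This gives $\mathrm{Id}+A/\theta=BB^\top$ for a rational matrix $B$ with $O(n)$ columns.

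The rows of $B$ are unit vectors. Their distance is $\sqrt2\tau$ on edges and $\sqrt2$ on non-edges, so they form a $\tau$-database with conflict graph $G$. Let $q=0$. An independent $K$-set has value $(1-\lambda)(1+\sqrt2)$, and every other $K$-set has value larger by $\sqrt2\lambda(1-\tau)$. The ratio of these values is $c(\tau,\lambda)$. Any better approximation must therefore return an independent $K$-set whenever one exists. □

### B.3 Proof of Theorem 2.3

Use the graphs $G$ from B.2 with $\ell=3$, and ask for an independent set of size $k$. These graphs have no triangles or 4-cycles, and every edge has an end of degree two. Define unit vectors

$$x_v=\frac1{\sqrt6}\Big(\sqrt{6-\deg v}\;e_v+\sum_{u\sim v}e_u\Big).$$

Adjacent vertices have inner product at least $(2+\sqrt3)/6$, and hence squared distance at most $(4-\sqrt3)/3$. Nonadjacent vertices have inner product $0$ or $1/6$, and hence squared distance $2$ or $5/3$.

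Add $1000k$ points of norm $\sqrt{5/6}$ on new coordinate axes. They have squared distance $5/3$ from one another and $11/6$ from each $x_v$. Thus $\sqrt{5/3}\le\Delta\le\sqrt2$. Set $q=0$ and $K=1001k$.

If $G$ has an independent $k$-set, its union with the added points satisfies

$$2f_{1/2}\le\frac{1000\sqrt{5/6}+1}{1001}-\sqrt{5/3}+2\Delta<2\Delta-0.378.$$

Otherwise, every $K$-set contains at least $k$ points $x_v$ and therefore an adjacent pair. In this case,

$$2f_{1/2}\ge\sqrt{5/6}-\sqrt{(4-\sqrt3)/3}+2\Delta>2\Delta+0.043.$$

The ratio exceeds $1.171$ because $\Delta\le\sqrt2$. Round the coordinates to $O(\log n)$ bits so that every distance changes by at most $10^{-5}$. The ratio remains above $1.17$. □

### B.4 Proof of Lemma 3.1

On $Y_m$, define $h_v=(-1/\sqrt2)^{\operatorname{depth}(v)}$. The vector $(\theta^*\mathrm{Id}+A_{Y_m})h$ vanishes except at the three leaves, where it equals $h_v/\sqrt2$. Hence

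$$h^\top(\theta^*\mathrm{Id}+A_{Y_m})h=\theta^*2^{-m}.\tag{4}$$

Let $\theta=1/(1-\tau^2)<\theta^*$. Since $\|h\|\ge1$, the matrix $\theta\,\mathrm{Id}+A_{Y_t}$ is not positive semidefinite once $\theta^*2^{-t}<\theta^*-\theta$. Fix such a $t$. The same holds for the five-leaf star, whose least eigenvalue is $-\sqrt5<-\theta^*$.

For each of these two graphs $F$, fix a vector $g$ with $g^\top(\theta\,\mathrm{Id}+A_F)g<0$, and let $s$ be its coordinate sum. Choose $M$ so that, for both graphs,

$$g^\top(\theta\,\mathrm{Id}+A_F)g+\theta s^2/M<0.\tag{5}$$

For any coefficients $(a_x)_{x\in D}$ summing to zero,

$$0\le\Big\|\sum_xa_xx\Big\|^2=-\frac12\sum_{x,y}a_xa_y\|x-y\|^2=\frac{\Delta^2}{2\theta}\,a^\top(\theta\,\mathrm{Id}+A_{G_D})a.$$

Suppose that $G_D-N[T]$ contains an induced $F$. Set $a=g$ on $F$, $a=-s/M$ on $T$, and $a=0$ elsewhere. The coefficients sum to zero, but the last quadratic form equals the negative quantity (5). This is a contradiction. □

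### B.5 Proof of Theorem 3.2

By Lemma 3.1 and Theorem 4.4, Step 3 finds a maximum independent set in polynomial time. We evaluate objective values to additive error $\epsilon\Delta/8$. Since $f_\lambda\ge\Delta/2$, this adds at most $\epsilon/2$ to the factor. It remains to analyze exact comparisons when $K>144/\epsilon^2$.

If $\operatorname{div}(S^*)=\tau\Delta$, then $S_0$ is optimal. Assume that $\operatorname{div}(S^*)=\Delta$.

For $\tau<\tau^*$, the algorithm finds $S_1$. By Lemma 2.1, its value exceeds the optimum by at most $3\Delta/\sqrt K$. Its factor is therefore at most $1+6/\sqrt K\le1+\epsilon/2$.

For $\tau>\tau^*$, the value of $S_0$ exceeds the optimum by at most $\lambda(1-\tau)\Delta$. Lemma 2.1 bounds its factor by

$$1+\frac{\lambda(1-\tau)}{(1-\lambda)(1+1/\sqrt2-3/\sqrt K)}\le c(\tau,\lambda)+\frac3{\sqrt K}\le c(\tau,\lambda)+\frac\epsilon2.\qquad\square$$

### B.6 Proof of Lemma 4.2

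Suppose that both sets meet $J_x$. Vertices in different interfaces at $x$ are adjacent, so $(R_1\cup R_2)\cap J_x$ lies in a single interface $\eta(xy,x)$.

We first show that $R_1$ meets $\eta(xy,y)$. Every edge leaving $\eta(x)\cup\eta(xy)$ has an end in $\eta(xy,y)$ or in another interface at $x$. If $R_1$ avoided $\eta(xy,y)$, it would therefore lie in $\eta(x)\cup\eta(xy)$. Its terminal would be the sole member of $J_x$ or of $J_y$. The first case is impossible because $R_2$ meets $J_x$. The second puts the terminal in $\eta(xy,y)$.

By symmetry, $R_2$ also meets $\eta(xy,y)$. Neither set can then meet another interface at $y$. Every edge leaving

$$\eta(x)\cup\eta(y)\cup\eta(xy)\cup\bigcup_z\eta(xyz)$$

ends in another interface at $x$ or $y$, so this set contains $R_1$. Again, the terminal of $R_1$ is the sole member of $J_x$ or $J_y$. But $R_2$ meets both junctions, a contradiction. □

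### B.7 Proof of Lemma 4.3

Call a set *heavy* if it contains more than $|I|/2$ vertices of $I$. Any two heavy sets intersect. If $G$ has no heavy component, take $X=\emptyset$ and the trivial decomposition.

*Growing a path.* Otherwise, choose $p_1$ in the heavy component $C_0$. While $G-N[\{p_1,\dots,p_i\}]$ has a heavy component $C_i$, choose $p_{i+1}\in C_{i-1}\setminus C_i$ with a neighbor in $C_i$. Such a vertex exists because $C_{i-1}$ is connected, contains $C_i$, and meets $N[p_i]$. It is adjacent to $p_i$ and to no earlier vertex.

We obtain an induced path $P=p_1\cdots p_m$ such that $G-N[P]$ has no heavy component. If $m\le3t+4$, take $X=N[P]$ and the trivial decomposition.

*Choosing terminals.* Otherwise, put $g=m-t-1$ and define

$$P_1=\{p_1,\dots,p_{g-1}\},\qquad P_2=\{p_{g+1},\dots,p_m\},$$

$$F=\{p_1,\dots,p_t\}\cup\{p_{g-t},\dots,p_{g+t}\},\qquad X_0=N[F]\setminus(P_1\cup P_2).$$

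The set $R_3=P_2\cup C_{m-1}$ is connected and heavy. It avoids $X_0$ because $p_m\notin F$, and it is disjoint from $N[P_1]$. Let $G_0$ be the component of $G-X_0$ containing $R_3$.

Take $p_1,p_{g-1},p_{g+1}$ as terminals. In $G-X_0$, each has degree one and starts a path of $t$ vertices of degree at most two. An induced tree containing all three would contain an induced $Y_t$, so no such tree exists.

If $P_1$ lies outside $G_0$, give $G-X_0$ the trivial decomposition. Otherwise, apply Theorem 4.1 to $G_0$ and put the other components in the part of a new isolated node.

All junctions are 4-thin. Indeed, at a node of degree at least two, an independent subset of the junction lies in one interface and has a common neighbor in another. Every other junction has at most one vertex.

*Removing a heavy piece.* If no piece is heavy, take $X=X_0$. Otherwise, let $U\subseteq G_0$ be the heavy piece, and put $F'=P_1\cap N[U]$. We claim that $|F'|\le2$.

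This is clear if $P_1$ lies outside $G_0$. Otherwise, suppose that $|F'|\ge3$, and let $p_i,p_j$ be its first and last vertices. The sets

$$R_1=\{p_1,\dots,p_i\},\qquad R_2=\{p_j,\dots,p_{g-1}\},\qquad R_3$$

are connected and disjoint, with no edges between them. Each meets $N[U]$ and contains a terminal, which lies outside $U$. Each therefore meets the neighborhood of $U$ in $G_0$. By (1), two of them meet the same junction. This contradicts Lemma 4.2 and proves the claim.

Set $X=N[F\cup F'\cup\{p_m\}]\supseteq X_0$, and restrict the decomposition to $G-X$. The set $X$ is a union of at most $3t+4$ closed neighborhoods, so it is $(12t+16)$-thin. A remaining heavy piece would lie in $U\setminus X$. This set avoids $N[P]$, so no such piece exists. □

### B.8 Proof of Theorem 4.4

Let $w$ be the weight function, and let $\operatorname{opt}(W)$ be the maximum weight of an independent subset of $W$. Put $b=12t+24$ and $k=4b+2$. All neighborhoods below are taken in $G$.

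Given a nonempty set $W$ such that $B=N(W)$ is $k$-thin, we compute a table containing $\operatorname{opt}(W\setminus N(T))$, with a solution attaining it, for every independent $T\subseteq B$. The initial call has $W=V(G)$.

*Recursive calls.* Find a maximum-cardinality independent subset $I$ of $B$ by enumeration. Apply Lemma 4.3 to $G$ and $I$, and choose any $v\in W$. For each piece $U$, put $W_U=(W\cap U)\setminus\{v\}$.

By (1) and the bound on $X$, the set $N(U)$ is $b$-thin. Any independent subset of $B\cap U$ remains independent when $I\setminus N[U]$ is added. Since $I$ has maximum cardinality, such a subset has size at most

$$|I\cap N[U]|\le k/2+b.$$

Moreover, $N(W_U)\subseteq(B\cap U)\cup N(U)\cup\{v\}$. Its independent subsets therefore have size at most $k/2+2b+1=k$, and we may recurse on every nonempty $W_U$. These sets are disjoint and omit $v$, so there are at most $n$ calls in total.

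*Combining the tables.* Fix an independent $T\subseteq B$. Enumerate the independent sets $T'\subseteq W\cap(X\cup\{v\})$ with no neighbor in $T$. For each, it remains to choose an independent set

$$Z\subseteq(W\cap J)\setminus\big(\{v\}\cup N(T\cup T')\big)$$

that maximizes $w(Z)+\sum_U\phi_U(Z)$, where

$$\phi_U(Z)=\operatorname{opt}\big(W_U\setminus N(T\cup T'\cup Z)\big).$$

This value is zero if $W_U$ is empty. Otherwise, it is the entry for $(T\cup T'\cup Z)\cap N(W_U)$ in the table of $W_U$.

For $e\in E(H)$, write $Z_e=Z\cap\eta(e)$. The set $Z$ is independent exactly when every $Z_e$ is independent and no junction meets two of these sets. In that case, each piece has neighbors in at most one $Z_e$. This is immediate for pieces in node parts and edge parts. For a piece in a triangle part, neighbors in two different edge parts would share a junction. The quantity to maximize is consequently

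$$\sum_U\phi_U(\emptyset)+\sum_e\gamma(Z_e),\qquad\text{where }\ \gamma(Z_e)=w(Z_e)+\sum_U\big(\phi_U(Z_e)-\phi_U(\emptyset)\big).$$

Each $Z_e$ lies in two junctions and so has at most eight vertices. All its possible values can thus be enumerated.

For each edge $e=xy$ of $H$, add a node $m_e$ adjacent to $x$ and $y$. Weight the three edges as follows, omitting an edge if it has no corresponding choice:

- $xm_e$ receives the largest $\gamma(Z_e)$ among choices meeting $J_x$ but not $J_y$;
- $ym_e$ receives the largest among choices meeting $J_y$ but not $J_x$;
- $xy$ receives the largest among choices meeting both.

A matching uses at most one edge of each such triangle and uses each node of $H$ at most once. These are exactly the compatibility conditions on the sets $Z_e$. A maximum weight matching (Edmonds, 1965) therefore gives an optimal $Z$. Adding $w(T')$ and maximizing over $T'$ gives the entry for $T$. Every call takes time $n^{O(t)}$. □

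### B.9 Proof of Lemma 4.5

The graph has no induced five-leaf star, since $\sqrt5>\theta^*$. Let $u$ be a vertex outside an induced $Y_m$ with a neighbor in it, and let $j$ be the least depth of such a neighbor. As $Y_m$ is bipartite, $u$ has at most eight neighbors in it.

Extend the vector $h$ in (4) by zero. Cauchy–Schwarz for the positive semidefinite form $\theta^*\mathrm{Id}+A$, applied to $e_u$ and $h$, gives

$$\Big|\sum_{v\sim u}h_v\Big|\le\theta^*2^{-m/2}.$$

The left side equals $2^{-j/2}|1+s_1+\dots+s_7|$, where each $s_i$ belongs to the compact set

$$\{0\}\cup\{(-1/\sqrt2)^r:r=0,1,2,\dots\}.$$

Every such sum has the form $a-a'\sqrt2$ with rational $a\ge1$ and $a'\ge0$, so it is nonzero. By compactness, its absolute value is at least an absolute constant $\sigma>0$. It follows that $m-j\le2\log_2(\theta^*/\sigma)$. □

### B.10 Proof of Theorem 4.6

Hardness for $\theta>\theta^*$ follows from the construction in B.2 and Equation (3). Suppose now that $G$ has least eigenvalue at least $-\theta^*$.

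*Shortening paths.* Consider a path $v_0v_1v_2v_3v_4$ on distinct vertices whose three interior vertices have degree two. For $i,j\in\{0,1\}$, let $\psi(i,j)$ be the best weight obtainable from the interior when $i$ and $j$ indicate whether $v_0$ and $v_4$ are selected. Put

$$\kappa=\psi(0,0)+\psi(1,1)-\psi(0,1)-\psi(1,0).$$

If $\kappa\ge0$, replace the interior by one vertex of weight $\kappa$, which contributes $\kappa(1-i)(1-j)$. If $\kappa<0$, replace it by two consecutive vertices of weight $|\kappa|$ each, which contribute $|\kappa|(1-ij)$.

In both cases, the new contribution differs from $\psi$ by an affine function of $(i,j)$. Absorb this difference into the weights of $v_0,v_4$ and an additive constant. The new instance is equivalent and has fewer vertices. After denominators are cleared initially, each step adds only $O(1)$ bits to the weights.

Repeat until no such path remains, and call the result $G'$. The graph $G$ is a subdivision of $G'$. We show that $G'$ is $(C+4)$-admissible, where $C$ is the constant from Lemma 4.5.

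*Admissibility.* An induced five-leaf star in $G'$ would give one in $G$, which is impossible. Suppose that $G'$ has an induced $Y_{C+4}$. On each leg, one of the vertices at depths 1, 2, and 3 has degree at least three, since otherwise another shortening would apply.

In $G$, this claw becomes an induced subdivided claw. Each leg contains a vertex with an outside neighbor, followed by at least $C+1$ further vertices. Let $j$ be the least depth of any vertex of this claw with an outside neighbor. All three legs have length at least $m=j+C+1$. Truncating them gives an induced $Y_m$ with an outside neighbor at depth $m-C-1$, contrary to Lemma 4.5.

Theorem 4.4 now solves the instance on $G'$. Reversing the shortening steps gives a maximum weight independent set of $G$. □
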